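# Error Laws for Which Predictive Least Squares Is Consistent

Claude

*Autonomous unpublished manuscript*

Rissanen proved that the predictive least-squares estimate of the number of regressors is consistent for normal errors. We determine exactly how far normality can be relaxed. The errors are independent and identically distributed with mean zero. There are finitely many deterministic regressors, entered in a fixed order, with a positive definite limiting moment matrix, and at least one is superfluous. Let $L$ be the truncated second moment of the errors, and put $\rho(x)=L(x)/\int_0^xL(u)\,du/u$. Consistency in probability holds for all such designs if and only if $L(e^x)=O(L(x))$, and for any given bounded design if and only if $\rho(x)\to0$. Almost sure consistency holds for all bounded designs if and only if $\int^\infty\rho^2\,dx/x<\infty$. For any given bounded design whose moment matrix converges at a polynomial rate, it holds if and only if $\int^\infty\rho^3\,dx/x<\infty$.

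## 1. Introduction

The predictive least-squares (PLS) principle of Rissanen (1986) selects the regression model whose successive predictions have the smallest total squared error. Its definition refers to no distribution, but his consistency theorem assumes normal errors. We ask which error laws can replace the normal one.

Later work extended the theorem mainly to stochastic regressors. Wax (1988), Hannan, McDougall & Poskitt (1989), and Hemerly & Davis (1989) treated autoregressions. Wei (1992), whose work is closest to ours, decomposed PLS into a residual sum of squares and a penalty. He gave sufficient conditions for almost sure consistency, assuming bounded conditional moments of order above two, and related PLS to the BIC of Schwarz (1978). Speed & Yu (1993) and Ing (2007) studied prediction after selection. All these results concern errors of finite variance. Infinite variance has recently been considered in the different problem of testing equal forecast accuracy (Frederiksen, Matsui & Pedersen, 2026). We know of no earlier necessary and sufficient condition on the error law for consistency of PLS.

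We give four such conditions in Rissanen's setting of deterministic regressors and independent, identically distributed errors. His theorem, with its full class of designs, extends only slightly beyond finite variance. For every law past that boundary, including Student's law with two degrees of freedom, we construct a design on which the probability of a correct choice has lower limit zero. With bounded regressors the theorem extends to a class strictly larger than the domain of attraction of the normal law. It fails, however, for every bounded design when the errors are stable of index $1<\alpha<2$, although BIC remains consistent. Almost sure consistency is decided by two integral tests, and the rate at which the design converges makes a difference.

## 2. Prediction errors in linear regression

Let $\mathbf x_t\in\mathbb R^K$ be deterministic, and let $\mathbf x_t(k)$ consist of its first $k$ components. The observations are

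$$y_t=\boldsymbol\theta^{\mathsf T}\mathbf x_t(m)+\varepsilon_t,\qquad 0\le m<K, \tag{2.1}$$

where $\theta_m\ne0$ if $m\ge1$. Throughout, the $\varepsilon_t$ are independent copies of an integrable variable $\varepsilon$ with $\mathsf E\varepsilon=0$ and $\mathsf P(\varepsilon\ne0)>0$.

Put $\mathbf A_n(k)=\sum_{t\le n}\mathbf x_t(k)\mathbf x_t(k)^{\mathsf T}$. We distinguish three classes of designs.

- A design is *stationary* if $\mathbf A_n(K)/n\to\boldsymbol\Gamma$, a positive definite matrix.
- It is *bounded* if it is stationary and $\sup_t|\mathbf x_t|<\infty$.
- It is *regular* if it is bounded and $\mathbf A_n(K)/n=\boldsymbol\Gamma+O(n^{-\beta})$ for some $\beta>0$.

Stationarity is condition (4.2) of Rissanen (1986). If that condition is required uniformly in the starting point, the design is also bounded. Nonsingular periodic designs are regular. So is almost every sequence drawn independently from a bounded distribution with nonsingular moment matrix.

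Let $e_t(k)$ be the error in predicting $y_t$ by least squares from the first $t-1$ observations and the first $k$ regressors. For $k=0$ the prediction is zero. Until the fit is unique, any finite predictions based on the past may be used. Define

$$I_n(k)=\sum_{t\le n}e_t(k)^2, \tag{2.2}$$

and let $\hat k(n)$ be the smallest minimizer over $0\le k\le K$. We call PLS *consistent* if $\mathsf P\{\hat k(n)=m\}\to1$, and *strongly consistent* if $\hat k(n)\to m$ almost surely.

## 3. Errors with heavy tails

The error law enters through the functions

$$L(x)=\mathsf E[\varepsilon^2;|\varepsilon|\le x],\qquad H(x)=\int_0^xL(u)\frac{du}{u},\qquad \rho(x)=\frac{L(x)}{H(x)}. \tag{3.1}$$

Equivalently, $H(x)=\mathsf E[\varepsilon^2\ln(x/|\varepsilon|);\,0<|\varepsilon|\le x]$. It grows at least as fast as a multiple of $\ln x$.

The following informal account may help in reading the results. For one superfluous constant regressor, $I_n(1)-I_n(0)$ is essentially

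$$\sum_{t\le n}\frac{\varepsilon_t^2}{t}-\frac1n\Big(\sum_{t\le n}\varepsilon_t\Big)^2. \tag{3.2}$$

If $x$ is the scale of the sum of the errors, the second term is typically of order $L(x)$. The first collects contributions from all smaller scales and is of order $H(x)$. This accounts for the ratio $\rho$.

For almost sure consistency, exceptionally large errors matter. The square of one large error has a nonnegative coefficient in (3.2), so the harm comes from its product with the sum of the others. Counting these products gives a cubic test. In a slowly converging design the square itself can have a negative coefficient, and the test becomes quadratic. Finally, an unbounded design can make the penalty depend on only about $\ln n$ errors while the fit depends on all $n$. This leads to a comparison of $L(\ln n)$ with $L(n)$.

## 4. Consistency

The assumptions of Section 2 apply to all four theorems.

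**Theorem 1.** *PLS is consistent for every stationary design and every model (2.1) if and only if*

$$L(e^x)=O(L(x))\qquad(x\to\infty). \tag{4.1}$$

*If (4.1) fails, there is a stationary design with $K=2$, $m=1$, and $\liminf_n\mathsf P\{\hat k(n)=1\}=0$.*

**Theorem 2.** *For any given bounded design, PLS is consistent if and only if*

$$\rho(x)\to0\qquad(x\to\infty). \tag{4.2}$$

**Theorem 3.** *For any given regular design, PLS is strongly consistent if and only if*

$$\int^\infty\rho(x)^3\,\frac{dx}{x}<\infty. \tag{4.3}$$

**Theorem 4.** *PLS is strongly consistent for every bounded design and every model (2.1) if and only if*

$$\int^\infty\rho(x)^2\,\frac{dx}{x}<\infty. \tag{4.4}$$

The following symmetric laws show that the four conditions are distinct.

| Error law | Asymptotic form of $\rho$ | (4.1) | (4.4) | (4.3) | (4.2) |
|---|---|---|---|---|---|
| Finite variance | $1/\ln x$ | yes | yes | yes | yes |
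| Student, 2 degrees of freedom | $2/\ln x$ | no | yes | yes | yes |
| $L(x)\sim\exp\{(\ln x)^\gamma\}$, $0<\gamma<1$ | $\gamma(\ln x)^{\gamma-1}$ | no | iff $\gamma<\frac12$ | iff $\gamma<\frac23$ | yes |
| Stable, $1<\alpha<2$ | $2-\alpha$ | no | no | no | no |

A law is attracted to the normal law exactly when $L$ is slowly varying, and (4.2) then follows from Karamata's theorem (Feller, 1971). A central limit theorem is not necessary, however. Take a symmetric law with $\mathsf P(|\varepsilon|=a_r)$ proportional to $2^r/a_r^2$, where $a_1=1$ and $a_{r+1}=e^{a_r}$. It satisfies all four conditions, but $L$ at least doubles at every $a_r$.

For stable errors with $1<\alpha<2$, PLS and BIC part company on every bounded design. BIC minimizes $n\ln R_n(k)+k\ln n$, where $R_n(k)$ is the residual sum of squares. Here $\sum_{t\le n}\mathbf x_t\varepsilon_t=O_P(n^{1/\alpha})$, and $n^{-2/\alpha}R_n(m)$ has a strictly positive limit in law. Superfluous regressors therefore reduce $n\ln R_n$ by $O_P(1)$, while omitting a needed one increases it by at least the order $n^{2-2/\alpha}$ in probability. Thus BIC is consistent.

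The theorems are proved in Appendices B–D, using the estimates in Appendix A.

## Appendix A

The positive constants $c,C$ may change from line to line. They do not depend on the sample size or the truncation levels. Put

$$G(x)=\mathsf P(|\varepsilon|>x),\qquad V(x)=\mathsf E\min(\varepsilon^2,x|\varepsilon|)=x\int_x^\infty L(u)u^{-2}\,du.$$

The use of $V$ to bound sums follows Klass (1980). The function $V$ is nondecreasing, and $V(x)/x$ is nonincreasing. Moreover, $V(x)$ bounds each of $L(x)+x^2G(x)$, $x^2\mathsf P(|\varepsilon|\ge x)$ and $x\,|\mathsf E[\varepsilon;|\varepsilon|\le x]|$. For $y\le x$,

$$V(y)\le L(x)+(y/x)V(x),\qquad H(x)-H(y)\le L(x)\ln(x/y). \tag{A.1}$$

Write $L_i,H_i,\rho_i$ for the values at $2^i$, and put $\nu_i=L_i-L_{i-1}$.

**Lemma 1.** (i) *Under (4.2), $H$ is slowly varying, $V=o(H)$, and $\mathsf E|\varepsilon|^p<\infty$ for $0<p<2$. The function $N(x)=x^2/H(x)$ is eventually strictly increasing. Its inverse $b_n=N^{-1}(n)$ is regularly varying of index $\frac12$, and $b_n^2=nH(b_n)$.*

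(ii) *Each of (4.3) and (4.4) implies (4.2). Condition (4.3) implies*

$$\sum_i\rho_i^3<\infty,\qquad \sum_i\nu_iL_i/H_i^2<\infty, \tag{A.2}$$

*the sums being over large $i$. Under (4.2), for each $\lambda>0$, condition (4.4) is equivalent to $\sum_nG(\lambda b_n)<\infty$.*

*Proof.* Almost everywhere, $d\ln H/d\ln x=\rho$ and $d\ln N/d\ln x=2-\rho$. This gives the assertions about $H$, $N$ and $b_n$. It also gives $L(x)=x^{o(1)}$, and hence the moments. For large $x$ and $u\ge x$ we have $H(u)\le(u/x)^{1/2}H(x)$, so $V(x)\le2H(x)\sup_{u\ge x}\rho(u)$.

For $r=2,3$, integration by parts gives

$$\int_{(x_0,X]}\frac{d(L^{r-1})}{H^{r-1}}=\rho(X)^{r-1}-\rho(x_0)^{r-1}+(r-1)\int_{x_0}^X\rho^r\frac{dx}x.$$

If the last integral converges, then $\liminf\rho=0$, so the increasing left side is bounded. Consequently $\rho$ converges, necessarily to zero. Conversely, a bounded left side makes the last integral converge.

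For $r=3$, use $\nu_iL_i\le L_i^2-L_{i-1}^2$, and $\rho\ge L_i/H_{i+1}$ on $[2^i,2^{i+1}]$, to obtain (A.2). For $r=2$, the left side tends to $\mathsf E[N(|\varepsilon|);|\varepsilon|>x_0]$. By regular variation, this is finite exactly when $\sum G(\lambda b_n)$ is. ∎

**Lemma 2.** (i) *If $\sum_{t\le n}a_t^2\le Cn$, then for every $x>0$*

$$\mathsf E\max_{j\le n}\Big|\sum_{t\le j}a_t\varepsilon_t\Big|+\mathsf E\Big(\sum_{t\le n}a_t^2\varepsilon_t^2\Big)^{1/2}\le C\Big\{\sqrt{nV(x)}+\frac{nV(x)}x\Big\}. \tag{A.3}$$

(ii) *Let $U=\sum_{t\le n}a_t\varepsilon_t$ with $1\le a_t\le2$. Let $y\to\infty$ with $y^2=o(nL(y))$, and let $\mathcal G$ be generated by the variables $\varepsilon_t1\{|\varepsilon_t|>y\}$. On an event in $\mathcal G$ of probability tending to one, the conditional variance of $U$ lies between $nL(y)/2$ and $5nL(y)$. On that event, its conditional distribution function is uniformly within $o(1)$ of the normal one with the same mean and variance.*

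*Proof.* For (i), split each error at $x$, centring the two parts when treating the partial sums. Use second moments and Doob's inequality for the small parts, and first moments for the large parts.

In (ii), a fraction $1-o_P(1)$ of the errors satisfy $|\varepsilon_t|\le y$. Given $\mathcal G$, these are independent and have variance $(1+o(1))L(y)$. The Berry–Esseen bound is $Cy/\sqrt{nL(y)}$. ∎

We use two further standard facts. If the $X_t$ are independent and centred, with total variance at most $v$, then for $\lambda>0$ and $r\ge1$

$$\mathsf P\Big\{\max_j\Big|\sum_{t\le j}X_t\Big|\ge\lambda\Big\}\le\sum_t\mathsf P(|X_t|>\lambda/r)+2(erv/\lambda^2)^r. \tag{A.4}$$

This is the maximal form of the inequality of Fuk & Nagaev (1971). It follows by applying the exponential bound of Freedman (1975) to $\min(\pm X_t,\lambda/r)$.

The second fact is a consequence of Kochen & Stone (1964).

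**(KS)** If $E_l\subset E_l'$, the $E_l'$ are independent, $\mathsf P(E_l)\ge c\,\mathsf P(E_l')$, and $\sum\mathsf P(E_l)=\infty$, then infinitely many $E_l$ occur with positive probability.

We next estimate the penalty. Put $W_n=\sum_{t\le n}\varepsilon_t^2/t$. For any $x,n$, and with $v_t=x\sqrt{t/n}$, interchanging sum and expectation gives

$$\sum_{t\le n}G(v_t)\le n\Big\{\frac{L(x)}{x^2}+G(x)\Big\},\qquad \sum_{t\le n}\frac{L(v_t)}t\le L(x)+2H(x). \tag{A.5}$$

**Lemma 3.** *Assume (4.2). Then $W_n=O_P(H(b_n))$. Suppose also that $0\le g_t\le C/t$ and $\liminf_s\sum_{s<t\le2s}g_t>0$. Let $P_n'$ be the sum $\sum_{t\le n}g_t\varepsilon_t^2$ with its largest term deleted. For some $c>0$, we have $P_n'\ge cH(b_n)$ with probability tending to one. Under (4.3), this holds almost surely for all large $n$.*

*Proof.* The first assertion follows from (A.5) with $x=b_n$.

For the others, take $n=\lfloor N(x)\rfloor$ and $X_t=g_t\varepsilon_t^21\{|\varepsilon_t|\le\delta v_t\}$, with $0<\delta<1$ fixed. Summing over the blocks $(n2^{-i-1},n2^{-i}]$ whose left ends exceed a suitable constant gives

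$$M:=\sum_{t\le n}\mathsf EX_t\ge c\{H(\delta x/\sqrt2)-H(Cx/\sqrt n)\}.$$

Since $x^2/n\sim H(x)$ and $H$ is slowly varying, $M\ge cH(x)$ for large $x$, with $c$ independent of $\delta$. Also $X_t\le C\delta^2H(x)$. Fix $\delta$ so small that $X_t\le M/4$. Further,

$$\sum\mathsf EX_t^2\le C\,\mathsf E\Big[\varepsilon^4\sum_{t\ge n\varepsilon^2/x^2}t^{-2};\ 0<|\varepsilon|\le x\Big]\le CH(x)L(x).$$

For nonnegative independent variables, the inequality $e^{-u}\le1-u+u^2/2$ gives $\mathsf P(\sum X_t\le M/2)\le\exp\{-M^2/(8\sum\mathsf EX_t^2)\}$. Hence

$$\mathsf P\{P_n'<cH(x)\}\le e^{-c/\rho(x)}.$$

Take $x=b_n$ for the assertion in probability. Under (4.3) the bound is summable along $x=2^j$, by (A.2). Monotonicity of $P_n'$ and slow variation of $H$ cover the intermediate $n$. ∎

We now turn to the regression formulas. A lower triangular change of coordinates preserves the nested models, so we may take $\boldsymbol\Gamma=\mathbf I$ when convenient. Choose $t_0$ with $\mathbf A_{t_0}(K)$ invertible. For $t>t_0$ put

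$$h_t(k)=\mathbf x_t(k)^{\mathsf T}\mathbf A_t(k)^{-1}\mathbf x_t(k),$$

and put $h_t(k)=0$ for $t\le t_0$. The recursive residual identity $R_t-R_{t-1}=(1-h_t)e_t^2$, valid for $t>t_0$ (Brown, Durbin & Evans, 1975), gives the decomposition of Wei (1992):

$$I_n(k)=R_n(k)+\sum_{t\le n}h_t(k)e_t(k)^2+O(1). \tag{A.6}$$

The last term is a finite random variable that does not depend on $n$.

Put

$$\mathbf S_n=\sum_{t\le n}\mathbf x_t\varepsilon_t,\qquad w_t=|\mathbf x_t|^2/t,\qquad u_t=|\mathbf x_t||\mathbf S_{t-1}|/t.$$

Stationarity gives $w_t\to0$, $\sum_{t\le n}w_t=O(\ln n)$ and $h_t(k)\le Cw_t$. For $k\ge m$ and $t>t_0$ it gives $|e_t(k)-\varepsilon_t|\le Cu_t$.

For $k>m$, write

$$D_n=I_n(k)-I_n(m),\qquad \Delta_n=R_n(m)-R_n(k),\qquad g_t=h_t(k)-h_t(m)\ge0.$$

Since $1-h_t=\det\mathbf A_{t-1}/\det\mathbf A_t$ and $h_t\to0$,

$$\sum_{t\le n}g_t\sim(k-m)\ln n,\qquad\sum_{s<t\le2s}g_t\to(k-m)\ln2. \tag{A.7}$$

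By (A.6),

$$D_n=\sum_{t\le n}g_t\varepsilon_t^2-\Delta_n+r_n+O(1), \tag{A.8}$$

where

$$0\le\Delta_n\le C|\mathbf S_n|^2/n,\qquad |r_n|\le C\sum_{t\le n}w_t(u_t|\varepsilon_t|+u_t^2).$$

For $k<m$, use $R_n(m-1)-R_n(m)=\hat\theta_m^2/[\mathbf A_n(m)^{-1}]_{mm}$, where $\hat\theta_m$ is the last fitted coefficient in model $m$. Whenever $n$ is large and $|\mathbf S_n|/n$ is sufficiently small, this gives

$$I_n(k)-I_n(m)\ge cn-C\sum_{t\le n}w_t(\varepsilon_t^2+u_t^2)-O(1). \tag{A.9}$$

**Lemma 4.** *Assume (4.2) and a bounded design. Almost surely, $\hat k(n)\ge m$ eventually and $r_n=O(1)$. If the design is regular and $\boldsymbol\Gamma=\mathbf I$, then $D_n$ differs by an almost surely bounded amount from the sum, over $m<i\le k$, of*

$$T_n=\sum_{t\le n}\frac{a_t^2\varepsilon_t^2}t-\frac{Z_n^2}n,\qquad Z_n=\sum_{t\le n}a_t\varepsilon_t, \tag{A.10}$$

*where $a_t$ is the $i$th component of $\mathbf x_t$.*

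*Proof.* By (A.3) with $x=b_n$,

$$\mathsf E\max_{j\le n}|\mathbf S_j|=o(b_n). \tag{A.11}$$

Borel–Cantelli along powers of two gives $\mathbf S_n=O(n^{1/2+\eta})$ almost surely for every $\eta>0$. Thus $\sum u_t^2/t<\infty$. Independence and (A.11) also give $\sum\mathsf E(u_t|\varepsilon_t|)/t<\infty$. Hence $r_n=O(1)$.

Moreover, $\sum\varepsilon_t^2/t^{1+\eta}<\infty$ almost surely, because the $(p/2)$th powers of its terms have summable expectations for $p<2$ close to 2. Now (A.9) excludes $k<m$.

For a regular design, $\mathbf A_t(k)^{-1}=\mathbf I/t+O(t^{-1-\beta})$. Substitution in $g_t$ and $\Delta_n$ gives (A.10), with an error of order $1+\sum\varepsilon_t^2/t^{1+\beta}+|\mathbf S_n|^2/n^{1+\beta}$. ∎

## Appendix B

*Proof of Theorem 1: sufficiency.* Condition (4.1) gives $L(u)\le C(\ln u)^2$ and $L(n)\le CL(\ln\ln n)$. Splitting the integral for $V(n)$ at $e^n$ then shows that $V(n)\le CL(n)$.

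Truncate the first $n$ errors at $n$. This changes none of them with probability at least $1-nG(n)\to1$. For the truncated errors and $t\le n$,

$$\mathsf E|\mathbf S_t|^2\le CtL(n)+Ct^2V(n)^2/n^2\le CtL(n),\qquad \mathsf Eu_t^2\le Cw_tL(n).$$

Consequently $\mathbf S_n/n\to0$ in probability, and the sum in (A.9) is $O_P(L(n)\ln n)=o_P(n)$. This excludes $k<m$.

For $k>m$, the same bounds give $\Delta_n=O_P(L(n))$ and

$$r_n=O_P\Big(L(n)\sum_{t\le n}(w_t^{3/2}+w_t^2)\Big)=o_P(L(n)\ln n).$$

By (A.7), the sum $\sum_{t\le n}g_t\varepsilon_t^21\{|\varepsilon_t|\le\ln\ln n\}$ has mean $M\ge cL(n)\ln n$. Its variance is at most $M(\ln\ln n)^2=o(M^2)$. Thus (A.8) tends to $+\infty$ in probability. ∎

The counterexample repeats a finite pattern in which an existing estimation error costs the larger model less than it costs the true model.

**Lemma 5.** *Let $q>1$ and $\mathbf f=(1,0)^{\mathsf T}$. There are $\mathbf v_1,\dots,\mathbf v_\ell\in\mathbb R^2$ such that the matrices $\mathbf B_i=\mathbf I+\sum_{j\le i}\mathbf v_j\mathbf v_j^{\mathsf T}$ satisfy $\mathbf B_\ell=\operatorname{diag}(d,q)$ with $d<q$, and*

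$$\sum_i(\mathbf v_i^{\mathsf T}\mathbf B_{i-1}^{-1}\mathbf f)^2<\sum_i\big(v_{i1}/[\mathbf B_{i-1}]_{11}\big)^2. \tag{B.1}$$

*Proof.* Put $\gamma'=\gamma+\gamma^2(1+\gamma)$, and take, in order:

1. $M$ copies of $\sqrt{\gamma/M}\,(1,1)$;
2. the vector $\sqrt\gamma\,(\gamma,1+\gamma)$;
3. $M$ copies of $\sqrt{\gamma'/M}\,(1,-1)$.

The resulting matrix is diagonal. Fix $\gamma>0$ so small that both diagonal entries are below $q$. Append a vector $(0,z)$ that raises the second to $q$.

Let $\phi_i^2$ be a term on the left of (B.1), and put $h_i=\mathbf v_i^{\mathsf T}\mathbf B_i^{-1}\mathbf v_i$. Then

$$(1-h_i)\phi_i^2=\mathbf f^{\mathsf T}(\mathbf B_{i-1}^{-1}-\mathbf B_i^{-1})\mathbf f.$$

These quantities sum to $1-1/d$. The scalar version of the identity gives the same total on the right of (B.1). It remains to compare the two sums $\sum h_i\phi_i^2$.

The $2M$ repeated vectors contribute $O(1/M)$ to each, and the last vector contributes zero. The middle vector is proportional to the second column of the preceding matrix, so it contributes zero on the left. On the right it contributes a positive amount independent of $M$. Take $M$ large. ∎

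*Proof of Theorem 1: necessity.* If (4.1) fails, then

$$\limsup_{J\to\infty}L(e^{\sqrt J})/L(J)=\infty \tag{B.2}$$

along the integers, since a bound on this ratio, applied twice, would give (4.1).

Begin with regressors for which $\mathbf A_a=a\mathbf I$ at some large integer $a$. The rest of the design consists of stages $s=1,2,\dots$. Stage $s$ uses Lemma 5 with $q=1+1/s$ and has finitely many periods.

A period begins after time $\lfloor a\rfloor$, when $\mathbf A=a\mathbf I$. Its first $\ell$ regressors are $\sqrt a\,\mathbf v_i$. The remaining $n'=\lfloor qa\rfloor-\lfloor a\rfloor-\ell$ regressors all equal $\sqrt{a(q-d)/n'}\,\mathbf f$. The period ends at time $\lfloor qa\rfloor$ with $\mathbf A=qa\mathbf I$. Each stage will start late enough that $n'\ge1$. Within a period $a\mathbf I\le\mathbf A_t\le qa\mathbf I$, so $\mathbf A_t/t\to\mathbf I$.

Fix the preceding stages, and number the periods of the current one by $j=0,1,\dots$. Constants may now depend on the stage. Let $\mathbf s_j$ be $\mathbf S/\sqrt a$ at the start of period $j$, and let $\boldsymbol\eta_j$ consist of its first $\ell$ errors. Let $U_j$ be the sum of its remaining errors, multiplied by $\sqrt{(q-d)/n'}$. Then

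$$\mathbf s_{j+1}=q^{-1/2}\Big(\mathbf s_j+\sum_i\mathbf v_i\eta_{ji}+U_j\mathbf f\Big).$$

In the last $n'$ steps both models give the same predictions, since $\mathbf A$ is diagonal and the second regressor is zero. The increment of $D=I(2)-I(1)$ over the period is therefore a fixed quadratic form $Q(\mathbf s_j,\boldsymbol\eta_j)$. Inequality (B.1) says that $Q(\mathbf f,0)<0$.

Put $X_0=0$, $X_{j+1}=q^{-1/2}(X_j+U_j)$, and $\mathbf Y_j=\mathbf s_j-X_j\mathbf f$. Then

$$Q(\mathbf s_j,\boldsymbol\eta_j)\le-cX_j^2+C(|\mathbf Y_j|^2+|\boldsymbol\eta_j|^2).$$

The recursion for $\mathbf Y_j$ is a contraction driven only by the $\boldsymbol\eta_j$, and $U_j=\sqrt qX_{j+1}-X_j$. Hence the increment over $J$ periods is at most

$$-c\sum_{j\le J-2}U_j^2+C\Big(|\mathbf s_0|^2+\sum_{j<J}|\boldsymbol\eta_j|^2\Big). \tag{B.3}$$

The last sum contains $\ell J$ squared errors. Truncation at $J$ shows that the bracket is $O_P(JL(J))$.

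For $j\ge J/2$ we have $n'\ge cq^{J/2}$. Lemma 2(ii), with $y=e^{\sqrt J}$, therefore gives $\mathsf P\{U_j^2\ge cL(y)\}\ge\frac12$ for large $J$. The $U_j$ are independent, so the first sum in (B.3) exceeds $cJL(e^{\sqrt J})$ with probability tending to one.

By (B.2), expression (B.3) tends to $-\infty$ in probability along a subsequence. We may thus end stage $s$ as late as we wish, with the total increment of $D$ since the start of stage 1 below $-s$ with probability at least $1-1/s$. At these times $\mathsf P\{\hat k(n)=1\}\to0$. ∎

## Appendix C

*Proof of Theorem 2: sufficiency.* By (A.11), $\Delta_n=o_P(H(b_n))$. The result follows from (A.7), (A.8), and Lemmas 3 and 4. ∎

*Proof of Theorem 2: necessity.* Suppose (4.2) fails. We first select suitable scales by a Pólya peak argument (compare Drasin & Shea, 1972).

Put $\Theta_i=L_i+H_i$. We claim that $\limsup\nu_i/\Theta_i>0$. Otherwise, for every fixed $r$,

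$$L_i\le o(\Theta_i)+L_{i-r}\le o(\Theta_i)+H_i/(r\ln2).$$

This gives $L_i=o(H_i)$, and then $H_{i-1}\sim H_i$ by (A.1). Since $\rho\le L_i/H_{i-1}$ on $[2^{i-1},2^i]$, condition (4.2) would follow.

Take an arbitrarily large $i$ with $\nu_i\ge c\Theta_i$. Integrability gives $2^{-l}\nu_l\to0$, so some $j\ge i$ maximizes $2^{-l}\nu_l$ over $l\ge i$. Then $\nu_l\le2^{l-j}\nu_j$ for all $l\ge i$, whence

$$\Theta_j\le(1+j-i)\Theta_i+\sum_{i<l\le j}(2+j-l)\nu_l\le C\nu_j,$$

$$4^jG(2^j)\le\sum_{l>j}4^{j-l+1}\nu_l\le4\nu_j.$$

Set $x=2^j$ and $n=\lceil x^2/\nu_j\rceil$. Along these scales $n\to\infty$ and $x^2/n\sim\nu_j\to\infty$.

By (A.5), $\sum G(v_t)\le C$, while $\max_tG(v_t)\to0$. Thus all $|\varepsilon_t|\le v_t$ with probability bounded away from zero. Conditionally on this event, $\mathsf EW_n\le Cx^2/n$. Therefore

$$\mathsf P\{W_n\le C_0x^2/n\}\ge c_0>0. \tag{C.1}$$

Take $k=m+1$. For $t>t_0$ we have $h_te_t^2\le C(R_t-R_{t-1})/t$. Also $R_t(k)\le\sum_{s\le t}\varepsilon_s^2$ for every $t$. Summation by parts in (A.6) gives

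$$D_n\le CW_n-Y^2/(2n)+O(1),\qquad Y=\sum_{t\le n}a_t\varepsilon_t. \tag{C.2}$$

Here the $a_t$ are the residuals of regressor $m+1$ on the first $m$ regressors at sample size $n$. They are uniformly bounded, and $\sum a_t^2\sim n$. After a common change of sign if necessary, at least $cn$ indices satisfy both $a_t\ge c$ and $t\ge cn$. Divide these into $M$ nearly equal groups, with $M$ fixed.

One of the intervals $(x/2,x]$ and $[-x,-x/2)$ has probability $p\ge1/(2n)$. Call it $J$. In each group choose an index uniformly, and replace its error by an independent draw from the law of $\varepsilon$ given $\varepsilon\in J$. Denote the modified quantities by stars. The removed errors are $o_P(x)$, so with probability tending to one

$$W_n^*\le W_n+CMx^2/n,\qquad |Y^*-Y|\ge cMx,$$

with $c,C$ independent of $M$. By (C.1), with probability at least $c_0/2$, the original or the modified error vector belongs to

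$$B=\{W_n\le(C_0+CM)x^2/n,\ \ |Y|\ge cMx/2\}.$$

The law of the modified vector has a density with respect to the original law. It is the product, over the groups, of the number of errors in $J$ divided by its expectation. Its second moment is at most $(1+CM)^M$. By Cauchy–Schwarz, the original vector therefore belongs to $B$ with probability at least some $c_M>0$.

For a sufficiently large fixed $M$, the right side of (C.2) is at most $-x^2/n+O(1)$ on $B$. Hence $\limsup\mathsf P(D_n<0)>0$. ∎

## Appendix D

The estimate for the product in the next lemma is a uniform version of the Hsu & Robbins (1947) bound. Its dependence on the variance and the threshold is that of Heyde (1975).

**Lemma 6.** *Assume (4.3), and let $a_t$ be bounded. Put $M_n=\max_{t\le n}|\varepsilon_t|$. Let $Z_n'$ be $\sum_{t\le n}a_t\varepsilon_t$ with the term at the first index attaining $M_n$ deleted. Almost surely,*

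$$Z_n'=o(b_n),\qquad M_nZ_n'=o(b_n^2).$$

*Proof.* We may assume $|a_t|\le1$. Fix $\delta<1$, a power of $\frac12$, and put $n_j=\lfloor N(2^j)\rfloor$. Slow variation gives

$$n_jG(2^j)\le C\sum_{i>j}2^{j-i}\nu_i/H_i.$$

The sequence $\nu_i/H_i$ is square summable by (A.2). Hence so are $n_jG(2^j)$ and $n_jG(\delta2^j)$. Almost surely, for large $j$, at most one of the first $n_j$ errors therefore exceeds $\delta2^j$ in absolute value.

Truncate these errors at $\delta2^j$. Their absolute means sum to at most $n_jV(2^j)/(\delta2^j)=o(2^j)$, and their variances sum to at most $\rho_j4^j$. Apply (A.4) with $r=3$ and $\lambda=6\delta2^j$. Except with probability $C_\delta\rho_j^3$, all weighted partial sums of the truncated errors are at most $7\delta2^j$ in absolute value. By (A.2), almost surely for large $j$,

$$|Z_n'|\le8\delta2^j\le16\delta b_n\qquad(n_{j-1}<n\le n_j).$$

This proves the first assertion, and also the second if $M_n$ stays bounded.

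Now put $p_i=\mathsf P(2^{i-1}<|\varepsilon|\le2^i)\le4^{1-i}\nu_i$ and $\eta=\delta H_i/2^i$. Let $Y_t$ be $\varepsilon_t1\{|\varepsilon_t|\le2^i\}$ minus its mean. That mean is at most $\eta$ in absolute value for large $i$.

Consider the event that some $\tau\le n$ satisfy

$$2^{i-1}<|\varepsilon_\tau|\le2^i,\qquad\Big|\sum_{t\le n,\,t\ne\tau}a_tY_t\Big|>\eta n.$$

Group $n$ into the ranges $[2^l,2^{l+1})$, sum over $\tau$, and use independence and (A.4) with $r=2$. The probability is at most

$$p_i\sum_{l\ge0}2^{l+1}\Big[2^{l+1}\mathsf P(|Y_1|>\eta2^{l-1})+\min\Big\{1,C\Big(\frac{L_i}{\eta^22^l}\Big)^2\Big\}\Big]\le\frac{Cp_iL_i}{\eta^2}\le\frac{C_\delta\nu_iL_i}{H_i^2}.$$

Also, the probability that $2^{i-1}<|\varepsilon_\tau|\le2^i$ for some $\tau\le\rho_iN(2^i)$ is at most $4\nu_iL_i/H_i^2$. Both bounds are summable. Thus, almost surely, whenever $2^{i-1}<M_n\le2^i$ and $i$ is large,

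$$M_n|Z_n'|\le2\delta nH_i,\qquad n>\rho_iN(2^i).$$

By (A.1), $H(\rho_i2^i)\ge H_i/2$ for large $i$. Hence $N(\rho_i2^i)\le2\rho_i^2N(2^i)<n$, and so $H_i\le2H(b_n)$. We conclude that $M_n|Z_n'|\le4\delta b_n^2$. ∎

*Proof of Theorems 3 and 4: sufficiency.* Under (4.3), let $\tau$ be the index deleted in Lemma 6. The coefficient of $\varepsilon_\tau^2$ in (A.10) is $a_\tau^2(1/\tau-1/n)\ge0$. Applying Lemma 3 with weights $a_t^2/t$, we obtain almost surely

$$T_n\ge P_n'-\{CM_n|Z_n'|+Z_n'^2\}/n\ge(c-o(1))H(b_n)\to\infty.$$

Lemma 4 completes the proof for regular designs.

Under (4.4), Lemma 1 gives both (4.3) and $M_n=o(b_n)$ almost surely. Lemma 6 then gives $\mathbf S_n=o(b_n)$ for every bounded design, so $\Delta_n=o(H(b_n))$. Apply (A.8) and Lemmas 3 and 4. ∎

In both necessity proofs we may assume (4.2), since otherwise Theorem 2 applies.

*Proof of Theorem 4: necessity.* Suppose (4.4) fails, and put $n_l=3\cdot4^l$. By Lemma 1, $\sum_ln_lG(\lambda b_{n_l})=\infty$ for every $\lambda$. Choose $\delta_l\downarrow0$ so slowly that

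$$\sum_l\pi_l=\infty,\qquad \pi_l=n_lG(b_{n_l}/\delta_l^2).$$

Note that $\pi_l\to0$, since $V=o(H)$.

Take $m=1$ and $\mathbf x_t=(1,z_t)^{\mathsf T}$. To define $z_t$, start with the periodic sequence $1,-1,0,\dots$, add $\delta_l$ on $(2n_l,3n_l]$, and subtract $\delta_l$ on $(3n_l,4n_l]$. This design is bounded, with limit matrix $\operatorname{diag}(1,\frac23)$.

At a multiple $\tau$ of three in $(n_l,2n_l]$, the matrix $\mathbf A_\tau$ is diagonal and $z_\tau=0$. Thus $g_\tau=0$. At $n=3n_l$, on the other hand, for large $l$,

$$\Delta_n\ge\frac1n\Big\{\sum_{t\le n}(z_t-\delta_l/3)\varepsilon_t\Big\}^2.$$

Write $b=b_{n_l}$. Let $E_l'$ be the event that $|\varepsilon_\tau|>b/\delta_l^2$ for some such $\tau$. These events are independent, and $\mathsf P(E_l')\le\pi_l$. Let $E_l$ require that there be exactly one such $\tau$, and that

$$\Big|\sum_{t\le n,\,t\ne\tau}(z_t-\delta_l/3)\varepsilon_t\Big|\le b,\qquad\sum_{t\le n,\,t\ne\tau}\varepsilon_t^2/t\le C_1H(b).$$

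Independence, (A.3), and Lemma 3 give $\mathsf P(E_l)\ge c\pi_l$ for a large fixed $C_1$. On $E_l$,

$$\sum_{t\le n}g_t\varepsilon_t^2-\Delta_n\le H(b)\Big\{C-\frac13\Big(\frac1{3\delta_l}-1\Big)^2\Big\}\to-\infty.$$

By (KS) and Lemma 4, $\liminf D_n=-\infty$ with positive probability. ∎

*Proof of Theorem 3: necessity.* Suppose (4.3) fails. By Lemma 4 it suffices to show that $\liminf T_n=-\infty$ with positive probability for regressor $m+1$. We first reduce this to the divergence of a series.

**Step 1: a sufficient event.** Put $n_l=\lfloor1.01^l\rfloor$. The $a_t$ are bounded and $\sum_{t\le n}a_t^2\sim n$. For large $l$ there is therefore a number $\alpha_l$, with $c\le|\alpha_l|\le C$, such that $1\le a_t/\alpha_l\le1.01$ for at least $cn_l$ indices in $(n_l,n_{l+1}]$. Divide these indices into an earlier half $\mathcal I_l$ and a later half $\mathcal I_l'$. Put

$$U_l=\sum_{t\in\mathcal I_l}\frac{a_t}{\alpha_l}\varepsilon_t,\qquad Q_l=\sum_{t\in\mathcal I_l}\frac{a_t^2}{\alpha_l^2}\varepsilon_t^2.$$

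For a large constant $\Lambda$, let $\mathcal C_l$ be the random set of $x>0$ for which

$$0<U_l\le1.1x,\quad Q_l\le1.1U_l^2,\quad n_lV(U_l)\le U_l^2/\Lambda,\quad xU_l\ge\Lambda b_{n_l}^2. \tag{D.1}$$

Put $\pi_l=n_l\mathsf P(\varepsilon\in\mathcal C_l)$, with $\varepsilon$ independent of $\mathcal C_l$.

Let $E_l'$ be the event that $\varepsilon_\tau\in\mathcal C_l$ for some $\tau\in\mathcal I_l'$. These events are independent, and $\mathsf P(E_l')\le\pi_l$. Let $E_l$ require in addition that, at the first such $\tau$,

$$\Big|\sum_{t<\tau,\,t\notin\mathcal I_l}a_t\varepsilon_t\Big|\le0.1|\alpha_l|U_l,\qquad\sum_{t<\tau,\,t\notin\mathcal I_l}\frac{a_t^2\varepsilon_t^2}t\le C_1H(b_{n_l}). \tag{D.2}$$

Fix $\tau$, and condition on the errors in $\mathcal I_l$ and on a value $\varepsilon_\tau\in\mathcal C_l$. The first inequality in (D.2) fails with probability at most $C/\sqrt\Lambda$, by (A.3) at the level $U_l$. The second fails with probability at most $\frac14$ for large $C_1$, by Lemma 3. An earlier error in $\mathcal I_l'$ belongs to $\mathcal C_l$ with probability at most $n_l\mathsf P(\varepsilon\ge U_l/1.1)\le C/\Lambda$. For large $\Lambda$, summing over $\tau$ gives $\mathsf P(E_l)\ge c\pi_l$.

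On $E_l$, with $x=\varepsilon_\tau$,

$$\begin{aligned}T_\tau&\le\sum_{t<\tau}\frac{a_t^2\varepsilon_t^2}t-\frac{2a_\tau xZ_{\tau-1}}\tau\\&\le C_1H(b_{n_l})+\frac{\alpha_l^2}{n_l}\Big(1.21-\frac{1.8}{1.02}\Big)xU_l\le\Big(C_1-\frac{\alpha_l^2\Lambda}2\Big)H(b_{n_l}).\end{aligned}$$

Fix $\Lambda$ so large that this is at most $-H(b_{n_l})$. By (KS), it remains to prove $\sum\pi_l=\infty$. We may first replace $\varepsilon$ by $-\varepsilon$, since this does not change $T_n$.

**Step 2: choice of scales.** Since $\rho^3\,dx/x=L^2H^{-3}\,dH$, the failure of (4.3) makes $L$ unbounded. Choose $X_0$ with $H(X_0)>0$, and put

$$X_{r+1}=\min\{x:L(x)\ge2L(X_r)\}.$$

The integral in (4.3) over $[X_r,X_{r+1})$ is at most $2\rho(X_r)^2$. Hence $\sum_r\rho(X_r)^2=\infty$.

For the rest of the proof, suppress $r$ and write

$$X=X_r,\quad \bar L=L(X),\quad\bar H=H(X),\quad\delta=\bar L/\bar H,\quad\omega=\min\{x:L(x)\ge\bar L/4\}.$$

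As $\omega^2\ge\bar L/4\ge c2^r$, we may discard the $r$ with $\delta<1/\omega$ without losing divergence. For the remaining $r$,

$$\omega^2/\bar H\ge\omega/\{4L(\omega)\}\to\infty. \tag{D.3}$$

Let $F$ be the law of $\varepsilon$, and put $\mu(dx)=x^2F(dx)$. The set $\{x:X_{r-1}<|x|\le X,\ |x|\ge\omega\}$ has $\mu$-mass at least $\bar L/4$. Divide it by sign, and at the absolute values $\omega\delta^{-i/2}$ for $i=1,2,3,4$. One of the ten pieces, say $J_r$, has mass at least $\bar L/40$.

The $J_r$ are disjoint. After a possible change of sign, $\sum\rho(X_r)^2$ diverges over the retained $r$ for which $J_r$ is positive. It therefore suffices to prove, for all large such $r$, that

$$\sum_ln_l\mathsf P(\varepsilon\in\mathcal C_l\cap J_r)\ge c\delta^2. \tag{D.4}$$

There are two cases. All limits below are uniform over the points of $J_r$ as $r\to\infty$.

**Step 3: the case $J_r\subset[\omega,\omega\delta^{-2})$.** Here any $y\le x$ in $J_r$ satisfy $x/y\le\delta^{-1/2}$. For each such pair, take the largest $l$ with $n_l\le xy/(2\Lambda\bar H)$. By (D.3), $l\to\infty$ and $n_l\ge cxy/\bar H$. Since $n_l\le N(X)$, we have $b_{n_l}^2\le n_l\bar H\le xy/(2\Lambda)$. By (A.1),

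$$n_lV(y)\le y^2\{\delta^{1/2}+V(X)/\bar H\}=o(y^2).$$

Suppose $\varepsilon_s=y$ for some $s\in\mathcal I_l$. By (A.3), with probability at least $\frac12$ the other terms of $U_l$ have both absolute sum and root sum of squares at most $y/100$. Then $0.99y\le U_l\le1.02y$ and $Q_l\le1.03y^2$, so (D.1) holds.

These events are disjoint for different $s$, because $\varepsilon_s$ is the unique largest error in $\mathcal I_l$. The left side of (D.4) is therefore at least

$$c\iint_{x,y\in J_r,\ y\le x}\Big(\frac{xy}{\bar H}\Big)^2F(dy)F(dx)\ge\frac{c\,\mu(J_r)^2}{\bar H^2}\ge c\delta^2.$$

**Step 4: the case $J_r\subset[\omega\delta^{-2},X]$.** For $x\in J_r$, put $\sigma=\delta x$ and $y=\delta^2x$. Take the largest $l$ with $n_l\le\sigma^2/\bar L=\delta x^2/\bar H$. Again $l\to\infty$ and $n_l\le N(X)$, so $b_{n_l}^2\le x\sigma$.

Since $\omega\le y\le X$, the quantity $n_lL(y)$ lies between $c\sigma^2$ and $\sigma^2$, while $y=o(\sigma)$. Thus Lemma 2(ii) applies to $U_l$. Further, (A.1) gives $V(\sigma)\le\bar L+\delta V(X)\le2\bar L$. By (A.3),

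$$\mathsf E|U_l|+\mathsf E\sqrt{Q_l}\le C\sigma.$$

There is consequently an event in $\mathcal G$, of probability at least $\frac12$, on which:

- the normal approximation of Lemma 2(ii) holds;
- $|\mathsf E(U_l\mid\mathcal G)|\le C\sigma$;
- the errors with $|\varepsilon_t|>y$ contribute at most $C\sigma^2$ to $Q_l$.

The rest of $Q_l$ has conditional mean at most $C\sigma^2$ and conditional variance at most $Cy^2\sigma^2=o(\sigma^4)$. Hence, for every fixed $A>0$ and all large $r$,

$$\mathsf P\{A\sigma\le U_l\le2A\sigma,\ Q_l\le C_2\sigma^2\}\ge c_A>0,$$

where $C_2$ does not depend on $A$.

Choose $A\ge\max(4\Lambda,\sqrt{C_2})$. On the displayed event, $n_lV(U_l)\le4A\sigma^2\le U_l^2/\Lambda$. The other conditions in (D.1) hold once $2A\delta\le1$. Thus $\mathsf P(x\in\mathcal C_l)\ge c$, and the left side of (D.4) is at least

$$c\int_{J_r}\frac{\delta x^2}{\bar H}F(dx)\ge c\delta^2.$$

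This proves (D.4) and completes the proof. ∎
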